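# On the Recovery of Shifts of an Unknown Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buhmann and Pinkus showed that the coefficients and shifts in

$$f(\mathbf x)=\sum_{j=1}^m c_j\,G(\mathbf x-\mathbf t_j),\qquad \mathbf x\in\mathbb R^n,$$

can be recovered from $f$ and $G\in L^1(\mathbb R^n)$. We give conditions under which $f$ alone suffices. Suppose that $\hat G$ has no zeros, that the shifts are not collinear and have rationally independent differences, and that each $|c_j|$ is less than the sum of the others. For $m=3,4$ we exclude a null set of coefficients. Then the above is the unique shortest representation of $f$ by an integrable function with zero-free Fourier transform, up to a common factor and a common shift. No symmetry, smoothness or moment condition is placed on $G$, and the result fails whenever one $|c_j|$ exceeds the sum of the others. We also prove two local versions under further assumptions. For $n\ge2$ and compactly supported functions whose supports have strictly convex hulls, uniqueness holds for all coefficients and shifts.

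## §1. Introduction

We study functions of the form

$$f(\mathbf x)=\sum_{j=1}^m c_j\,G(\mathbf x-\mathbf t_j),\qquad \mathbf x\in\mathbb R^n,\tag{1}$$

where $0\ne G\in L^1(\mathbb R^n)$, the $c_j$ are non-zero complex numbers and the $\mathbf t_j$ are distinct. Buhmann and Pinkus [3, Theorem 3] proved that the $c_j$ and $\mathbf t_j$ can be recovered when $f$, $G$ and a bound on $m$ are given. Our subject is the same problem when only $f$ is given. A constant factor and a common shift can always be moved between $G$ and the parameters. We call two representations *equivalent* if they differ only in this way, and we call $m$ the *length* of (1).

For known $G$ the problem has since been studied intensively as the multivariate Prony problem, with emphasis on the amount of data needed [6, 8, 13]. For unknown $G$, the results we are aware of require $G$ to have some structure. In [3, Theorem 4] there is an expansion in powers of $\|\mathbf x\|$ whose remainder has vanishing moments. In statistics, where (1) is a location mixture, $G$ is taken to be symmetric [2, 7, 11] or to have two independent blocks of coordinates [10]. In signal processing it is taken from a known finite-dimensional space [5], or it has compact support [14].

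Our main result, Theorem 5, needs none of these assumptions. It applies to every $G\in L^1(\mathbb R^n)$ whose Fourier transform has no zeros, and to a somewhat larger class. We require that the shifts do not lie on a line, that

$$\mathbf t_1-\mathbf t_m,\ \dots,\ \mathbf t_{m-1}-\mathbf t_m\ \text{ are linearly independent over }\mathbb Q,\tag{2}$$

and that

$$2\max_j|c_j|<\sum_{j=1}^m|c_j|.\tag{3}$$

Condition (3) forces $m\ge3$, and for $n\geq 2$ the conditions on the shifts then hold almost everywhere. If $m$ is $3$ or $4$ we also exclude a null set of coefficients. The conclusion is that every representation of $f$ of length at most $m$, by a function of the same class, is equivalent to (1). Nothing is assumed about the competing coefficients and shifts. If the inequality in (3) is reversed, the conclusion is false for every $G$. For a mixture of densities the threshold is thus a largest weight of $1/2$.

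As in [3], we begin with

$$\hat f=h\,\hat G,\qquad h(\boldsymbol\omega)=\sum_{j=1}^m c_je^{-i\mathbf t_j\cdot\boldsymbol\omega}.\tag{4}$$

We cannot divide by the unknown $\hat G$. However, multiplication by a continuous zero-free function changes neither the zeros of $h$ nor the complex direction of its gradient at these zeros. We prove that this information determines $h$. The use of zeros in blind deconvolution is an old idea: real zeros identify simple parametric blurs [4], and Lane and Bates [14] separate the complex zero sets of compactly supported factors. Under our assumptions only real zeros are available. At such a zero the terms of $h$ are the sides of a closed polygon, and the proof rests on a rigidity property of these polygons.

That property is established in Section 2. Section 3 contains the main result. In Section 4 we assume, as in [3], only that $\hat G$ is non-zero at one point, which is now a suitable zero of $\hat f$. Theorem 7 treats integrable $G$ for $n\ge3$ and $m\ge5$, under (2) and (3). Theorem 8 gives a finite algebraic procedure when $h$ is irreducible and $G$ has enough moments. In Section 5 a geometric condition on the support of $G$ replaces all conditions on the parameters. Our data are exact throughout, and we make no claims about stability or efficiency.

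Some restriction on the competing functions is unavoidable, because $f$ is a single shift of itself. Prescribing the length does not help. If $\mu$ and $\nu$ are any two measures with $m$ atoms, then $\mu*(\nu*G_0)=\nu*(\mu*G_0)$.

## §2. Hermite Conditions on a Space of Polygons

Let $r_j=|c_j|$ satisfy (3), and set

$$W=\{w\in\mathbb C^m:\ w_1+\dots+w_m=0\}.$$

Any $m-1$ coordinates are linearly independent on $W$. We call a linear form on $W$ *real* if it is a real combination of the coordinates.

Let $\mathcal P$ be the set of $w\in W$ with $|w_j|=r_j$ for all $j$ whose entries are not all parallel as vectors in the plane. Condition (3) is the classical condition for $\mathcal P$ to be non-empty; see [12] for such spaces. Near a point at which two entries are not parallel, the arguments of the other $m-2$ entries are local coordinates, by the implicit function theorem. Thus $\mathcal P$ is a real-analytic manifold of dimension $m-2$. It is invariant under rotation and conjugation.

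For $m\ge5$ let $E_m=\emptyset$. For $m=3,4$ let $E_m$ consist of those $r=(r_1,\dots,r_m)$ satisfying (3) for which two entries coincide, or for which some non-constant rational function $F$ on $W$ with rational coefficients is finite and constant on $\mathcal P$.

The set $E_m$ is null. Indeed, the constant value of $F$ must be real, since $\mathcal P$ is invariant under conjugation. The set $\{F\in\mathbb R\}$ is null in $W$. The $r_j$ and the above $m-2$ arguments are local coordinates on $W$, so by Fubini's theorem $\mathcal P\subset\{F\in\mathbb R\}$ only for a null set of $r$. Finally, there are only countably many $F$. *Throughout this section we assume $r\notin E_m$.*

**Lemma 1.** *Let $m\ge4$, and let $Q$ be a Hermitian form on $W$ with $Q(w,w)=0$ on a non-empty open set $U\subset\mathcal P$. Then $Q(w,w)=\sum_j\kappa_j|w_j|^2$ on $W$, for some real $\kappa_j$.*

**Proof:** We first note that $w_1$ and $w_2$ cannot be parallel throughout $U$. If they were, the remaining entries would have to be parallel to one another at each point of $U$, as otherwise the arguments of $w_1,w_2$ would be free coordinates. This forces $w_1+w_2=0$ and $\dim U\le2$. Thus $r_1=r_2$ and $m=4$, which is excluded.

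We may therefore shrink $U$ and use $w_3,\dots,w_m$, each on its circle, as coordinates. Put

$$z=w_1+w_2=-(w_3+\dots+w_m),\qquad \rho=|z|^2,\qquad w_1=(\alpha+i\beta)z,$$

with $\alpha,\beta$ real. From $|w_1|=r_1$ and $|z-w_1|=r_2$ we get

$$2\rho\alpha=\rho+r_1^2-r_2^2,\qquad 4\rho^2\beta^2=\big((r_1+r_2)^2-\rho\big)\big(\rho-(r_1-r_2)^2\big).\tag{5}$$

Write $w=w_1b+v$, where $b=e_1-e_2$ and $v=(0,z,w_3,\dots,w_m)$. Taking $Q$ linear in its first argument, let $\Lambda=Q(v,b)=\sum_{j\ge3}\eta_jw_j$. On $U$ we have

$$0=r_1^2Q(b,b)+Q(v,v)+2\alpha\operatorname{Re}(\bar z\Lambda)+2\beta\operatorname{Im}(\bar z\Lambda).$$

Fix $w_4,\dots,w_m$ so that their sum $y$ satisfies $|y|\notin\{0,r_1,r_2\}$. This holds on a dense open set if $m\ge5$, and always if $m=4$. Since $\bar w_3=r_3^2/w_3$, every quantity in the last equation other than $\beta$ is a rational function of $w_3$.

If $\operatorname{Im}(\bar z\Lambda)$ did not vanish identically in $w_3$, then $\beta$ would agree with a rational function on an arc, and the product in (5) would be a square. Now for a constant $C$ the function

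$$\rho-C=\bar yw_3+r_3^2y/w_3+r_3^2+|y|^2-C$$

has two simple zeros unless $C=(r_3\pm|y|)^2$. The two factors in (5) have no common zero. Their product can thus be a square only if $\{r_1,r_2\}=\{r_3,|y|\}$, contrary to our choice.

It follows that $\operatorname{Im}(\bar z\Lambda)$ vanishes for an open set of $(w_3,\dots,w_m)$, and hence on the whole torus. That is,

$$\sum_{j,k\ge3}(\eta_j-\bar\eta_k)w_j\bar w_k=0 .$$

Comparing Fourier coefficients, we obtain $\eta_j=\bar\eta_k$ for $j\ne k$, and $\sum_{j\geq 3} r_j^2\operatorname{Im}\eta_j=0$. Therefore all the $\eta_j$ are equal. (For $m=4$ we use $r_3\ne r_4$ here.) So $\Lambda$ is a multiple of $z$, and $Q(w,e_1-e_2)$ is a combination of $w_1$ and $w_2$ on all of $W$.

The same applies to every pair of indices, so we may write $Q(w,e_j-e_k)=\kappa_{jk}w_j-\kappa_{kj}w_k$. Add these identities for $(j,k)$, $(k,l)$ and $(l,j)$. As $w_j,w_k,w_l$ are independent on $W$, we find that $\kappa_{jk}=\kappa_j$ does not depend on $k$. The vectors $e_j-e_k$ span $W$, whence $Q(w,w)=\sum\kappa_j|w_j|^2$. We finish by taking real parts. ■

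**Corollary 2.** *If $x,y$ are linearly independent real forms on $W$, then $\operatorname{Im}(x\bar y)$ does not vanish identically on any non-empty open subset of $\mathcal P$. In particular, neither does any non-zero real form.*

**Proof:** For $m=3$ this function is a non-zero multiple of $\operatorname{Im}(w_1\bar w_2)$, which has no zeros on $\mathcal P$. For $m\ge4$ it is a non-zero Hermitian form which changes sign under conjugation, so it is not of the kind in Lemma 1. ■

We now pass to angles. For $p\ge m-1$ and $\theta\in\mathbb R^p$ put

$$w(\theta)=(c_1e^{i\theta_1},\dots,c_{m-1}e^{i\theta_{m-1}},c_m),\qquad \tilde h(\theta)=\sum_{j=1}^mw_j(\theta),$$

and let $Z=\{\theta:w(\theta)\in\mathcal P\}$. The rotations of the $w(\theta)$, for $\theta$ in an open subset of $Z$, form an open subset of $\mathcal P$. For $\theta$ in all of $Z$ they exhaust $\mathcal P$.

We regard $\mathbb R^{m-1}$ as the span of the first $m-1$ unit vectors of $\mathbb R^p$, and identify $w\in W$ with $w'=(w_1,\dots,w_{m-1},0,\dots,0)$. Then $\nabla\tilde h=iw'$. Hence $Z$ is a manifold of codimension two, and its normal plane $\Pi_\theta\subset\mathbb R^{m-1}$ is spanned by $\operatorname{Re}w'$ and $\operatorname{Im}w'$. A *rational sum* of length $m'\geq1$ is a function

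$$\tilde g(\theta)=\sum_{k=1}^{m'}d_ke^{ia_k\cdot\theta}$$

with non-zero $d_k$ and distinct $a_k\in\mathbb Q^p$.

**Theorem 3.** *Let $V$ be a non-empty open subset of $Z$, with $V=Z$ if $m\le4$. Suppose that a rational sum of length $m'\le m$ satisfies*

$$\tilde g(\theta)=0,\qquad \nabla\tilde g(\theta)\in\mathbb C\,\nabla\tilde h(\theta),\qquad\theta\in V.\tag{6}$$

*Then $\tilde g(\theta)=\kappa e^{ia\cdot\theta}\tilde h(\theta)$ for some $\kappa\neq0$ and $a\in\mathbb Q^p$.*

**Proof:** *Step 1. No rational sum of length less than $m$ vanishes on $V$.*

If $m=3$, such a sum would make $e^{ib\cdot\theta}$ constant on $Z$ for some rational $b\ne0$. As the coordinates after the second are free on $Z$, we have $b\in\mathbb R^2$. A non-trivial monomial in $w_1/w_3$ and $w_2/w_3$ is then constant on $\mathcal P$, contrary to $r\notin E_3$.

Let $m\ge4$. Among all rational sums that vanish on some non-empty open subset of $Z$, choose one of least length, say

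$$\psi=\sum_{k=1}^lv_k,\qquad v_k=\delta_ke^{ib_k\cdot\theta},$$

and suppose that $l<m$. Clearly $l\ge2$, and we may assume $b_1=0$. The non-trivial partial derivatives of $\psi$ are then shorter than $\psi$. After shrinking the open set we therefore have $\nabla\psi\ne0$ on it.

Let $B=\operatorname{span}_{\mathbb R}\{b_k\}\cap\mathbb R^{m-1}$. The real and imaginary parts of $\nabla\psi=i\sum_{k\ge2}v_kb_k$ lie in $B\cap\Pi_\theta$, so this space is non-trivial. If $\dim B\le m-3$, two independent real forms $x,y$ vanish on $B$. They annihilate a common non-zero vector of $\Pi_\theta$, so $x(w)$ and $y(w)$ are parallel. This contradicts Corollary 2.

Hence $\dim B=m-2$, $l=m-1\ge3$, and $b_2,\dots,b_l$ are linearly independent. By Corollary 2, $\Pi_\theta\not\subset B$ on a smaller open set. There $\nabla\psi$ is a complex multiple of a real vector, so $v_2/v_3$ is real. Having constant modulus, this ratio is locally constant. Thus a sum of length two vanishes on an open subset of $Z$, contradicting the minimality of $l$.

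*Step 2. The terms of $\tilde g$ are proportional to linear forms in $w$.*

Write $\nabla\tilde g=q\nabla\tilde h$ on $V$, with $q$ continuous. Then $q\not\equiv0$, since otherwise a partial derivative of $e^{-ia_1\cdot\theta}\tilde g$ would contradict Step 1. With $u_k=d_ke^{ia_k\cdot\theta}$, (6) reads

$$\sum_ku_k=0,\qquad Au:=\sum_ku_ka_k=q\,w'.$$

Where $q\ne0$, the plane $\Pi_\theta$ lies in the real span of the differences $a_k-a_l$. By Corollary 2 this span contains $\mathbb R^{m-1}$. Its dimension is at most $m'-1\le m-1$. Consequently $m'=m$, the span equals $\mathbb R^{m-1}$, and $A$ is an isomorphism from $\{\sum u_k=0\}$ onto $\mathbb C^{m-1}$. Inverting it gives

$$u_k=q\,\ell_k(w),\qquad k=1,\dots,m,\quad\theta\in V.\tag{7}$$

Here the $\ell_k$ are linear forms on $W$ with rational coefficients, and their only linear relation is $\sum\ell_k=0$. Since $u_k\neq0$, neither factor in (7) vanishes anywhere on $V$.

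*Step 3. Each $\ell_k$ is a multiple of a coordinate.*

Let $m\ge5$ and $k\ne l$. By (7), the Hermitian form $|d_l|^2|\ell_k|^2-|d_k|^2|\ell_l|^2$, which has rank two, vanishes on an open subset of $\mathcal P$. By Lemma 1 it equals $\sum\kappa_j|w_j|^2$. If $s$ of the $\kappa_j$ are non-zero, the latter form has rank $s$ on $W$ when $s<m$, and rank at least $m-2\ge3$ when $s=m$. Thus $s=2$. Comparing null spaces, we see that $\ell_k$ and $\ell_l$ span the same plane as two of the coordinates. Two choices of $l$ give two such planes, which meet exactly in $\mathbb C\ell_k$. As any four coordinates are independent, $\ell_k$ is a multiple of a coordinate.

Let $m\le4$, and let $D$ be a common denominator of the $a_k$. By (7), the rational function

$$(\ell_k/\ell_l)^D\prod_{j<m}(w_j/w_m)^{-D(a_{kj}-a_{lj})}$$

is constant on $\mathcal P$. Since $r\notin E_m$, it is constant on $W$. The claim follows by unique factorization.

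*Step 4.* The $\ell_k$ are pairwise independent and sum to zero. After renumbering the terms of $\tilde g$, we therefore have $\ell_k=\varepsilon w_k$ with a single rational $\varepsilon\neq0$. This means that $a_k-a_m=e_k/\varepsilon$ for $k<m$, and (7) becomes

$$\frac{d_k}{d_m}e^{i\theta_k/\varepsilon}=\frac{c_k}{c_m}e^{i\theta_k},\qquad\theta\in V.$$

By Step 1, $\varepsilon=1$. Hence $d_k/d_m=c_k/c_m$, which proves the theorem. ■

## §3. Recovery of Shifts when $G$ is Unknown

An *exponential sum* of length $m'\ge1$ is a function $g(\boldsymbol\omega)=\sum_{k=1}^{m'}d_ke^{-i\mathbf s_k\cdot\boldsymbol\omega}$ with non-zero $d_k$ and distinct $\mathbf s_k\in\mathbb R^n$. It is *equivalent* to $h$ if $g/h$ is an exponential sum of length one. We call $\boldsymbol\omega\in\mathbb R^n$ a *regular zero* of $h$ if $h(\boldsymbol\omega)=0$ and the real and imaginary parts of $\nabla h(\boldsymbol\omega)$ are linearly independent.

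**Proposition 4.** *Assume that the $\mathbf t_j$ are not collinear, that (2) and (3) hold, and that $(|c_1|,\dots,|c_m|)\notin E_m$. If an exponential sum $g$ of length at most $m$ satisfies*

$$g(\boldsymbol\omega)=0,\qquad\nabla g(\boldsymbol\omega)\in\mathbb C\,\nabla h(\boldsymbol\omega)\tag{8}$$

*at every regular zero of $h$, then $g$ is equivalent to $h$.*

**Proof:** We may assume $\mathbf t_m=\mathbf 0$. Extend $\mathbf t_1,\dots,\mathbf t_{m-1}$ to a basis $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_p$ of the rational span of all the $\mathbf t_j$ and $\mathbf s_k$. Let $a_k$ be the coordinate vector of $\mathbf s_k$, let $D$ be a common denominator of the $a_k$, and put

$$T\boldsymbol\omega=-(\boldsymbol\lambda_1\cdot\boldsymbol\omega,\dots,\boldsymbol\lambda_p\cdot\boldsymbol\omega).$$

In the notation of Section 2, $h=\tilde h\circ T$ and $g=\tilde g\circ T$. Both $\tilde h$ and $\tilde g$ are $2\pi D\mathbb Z^p$-periodic. By Kronecker's theorem, $\Gamma=T\mathbb R^n+2\pi D\mathbb Z^p$ is dense in $\mathbb R^p$.

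Let $Z^*$ be the set of $\theta\in Z$ for which the real-linear map

$$\mathbf v\mapsto\nabla\tilde h(\theta)\cdot T\mathbf v=-i\,x_{\mathbf v}(w(\theta)),\qquad x_{\mathbf v}(w):=\sum_{j<m}(\mathbf t_j\cdot\mathbf v)w_j,\tag{9}$$

takes $\mathbb R^n$ onto $\mathbb C$. Since the shifts are not collinear, two of the real forms $x_{\mathbf v}$ are independent. By Corollary 2, $Z^*$ is open and dense in $Z$.

Furthermore, $\Gamma\cap Z^*$ is dense in $Z^*$. To see this, let points $\theta^{(k)}\in\Gamma$ tend to $\theta\in Z^*$. The implicit function theorem provides $\mathbf v_k\to\mathbf 0$ with $\tilde h(\theta^{(k)}+T\mathbf v_k)=0$ for large $k$. These corrected points eventually lie in $\Gamma\cap Z^*$.

Each point of $\Gamma\cap Z^*$ is congruent modulo $2\pi D\mathbb Z^p$ to $T\boldsymbol\omega$ for a regular zero $\boldsymbol\omega$. By (8) and continuity,

$$\tilde g=0,\qquad T^{\top}\nabla\tilde g\in\mathbb C\,T^{\top}\nabla\tilde h\tag{10}$$

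on $Z^*$. Now (10) on any open subset of $Z^*$ implies (6) there. Indeed, if $T^\top\nabla\tilde g=qT^\top\nabla\tilde h$ at a point, then $\nabla\tilde g-q\nabla\tilde h$ annihilates both $T\mathbb R^n$ and the tangent space of $Z$. By the definition of $Z^*$, these two spaces span $\mathbb R^p$.

Thus (6) holds on $Z^*$, and by continuity on $Z$. We conclude by Theorem 3. ■

We say that $G\in L^1(\mathbb R^n)$ has *continuous phase* if $\hat G\ne0$ on a dense set and $\hat G/\chi$ is real for some continuous $\chi$ of modulus one. Every $G$ with zero-free transform has this property. So does every non-zero, real, even, integrable function of compact support. The class is closed under shifts and convolution.

**Theorem 5.** *Let $f$ be of the form (1), where $G\in L^1(\mathbb R^n)$ has continuous phase. Assume that the shifts are not collinear and that (2) and (3) hold. If $m=3$ or $4$, assume also that $(|c_1|,\dots,|c_m|)$ is outside the null set $E_m$. Then every representation*

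$$f(\mathbf x)=\sum_{k=1}^{m'}d_k\,H(\mathbf x-\mathbf s_k)\tag{11}$$

*in which $m'\le m$ and $H\in L^1(\mathbb R^n)$ has continuous phase is equivalent to (1). Thus $f$ determines $m$ and, up to equivalence, the $c_j$, the $\mathbf t_j$ and $G$.*

**Proof:** Let $g$ be the exponential sum associated with (11), so that $h\hat G=g\hat H$. Write $\hat G=\alpha\chi_G$ and $\hat H=\beta\chi_H$ with $\alpha,\beta$ real, and put $\chi=\chi_H/\chi_G$. Then $\alpha|h|^2=\beta\chi g\bar h$. Since $\beta\neq0$ on a dense set,

$$\operatorname{Im}(\chi g\bar h)=0\quad\text{on }\mathbb R^n.$$

Let $\boldsymbol\omega$ be a regular zero of $h$. Evaluate this identity at $\boldsymbol\omega+s\mathbf v$, divide by $s$ and let $s\to0$. As $\nabla h(\boldsymbol\omega)\cdot\mathbf v$ takes every complex value, we get $g(\boldsymbol\omega)=0$.

We may now divide by $s^2$ instead. Write

$$\chi(\boldsymbol\omega)\nabla g(\boldsymbol\omega)\cdot\mathbf v=P_1+iP_2,\qquad\nabla h(\boldsymbol\omega)\cdot\mathbf v=R_1+iR_2$$

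with real linear forms in $\mathbf v$. The limit is $P_2R_1=P_1R_2$. Because $R_1,R_2$ are independent, $(P_1,P_2)$ is a constant multiple of $(R_1,R_2)$. This proves (8).

By Proposition 4, $g(\boldsymbol\omega)=\kappa e^{-i\boldsymbol\tau\cdot\boldsymbol\omega}h(\boldsymbol\omega)$. Since $h\ne0$ almost everywhere, $G=\kappa H(\cdot-\boldsymbol\tau)$. ■

**Remark:** The threshold in (3) is sharp. Suppose that one $|c_j|$ exceeds the sum of the others, and let $g$ be *any* exponential sum that also has such a dominant coefficient. By a geometric series, $h/g$ is the Fourier transform of a finite measure, and it has no zeros. Hence $\hat H=(h/g)\hat G$ defines an $H\in L^1$ with continuous phase for which (11) holds. In this case $f$ tells us nothing about the shifts. We do not treat equality in (3), and we do not know whether $E_3$ and $E_4$ contain genuine exceptions.

Neither condition on the shifts can simply be omitted. If $h$ has no real zeros, then $f$ itself has continuous phase and gives a representation of length one. For collinear shifts this happens for almost all coefficients, since with $\mathbf t_m=\mathbf 0$ the values of $h-c_m$ lie on a smooth curve. It also happens for $h=(1+\frac12e^{-i\omega_1})^2(1+\frac12e^{-i\omega_2})$, which violates only (2).

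**Remark:** If $\hat G$ has no zeros, then $\hat f$ is differentiable at each of its zeros, with $\nabla\hat f=\hat G\,\nabla h$. The conditions (8) can then be read directly from $f$, and they are linear in the $d_k$. If the competing shifts are confined to a bounded set, finitely many regular zeros suffice, the choice depending on $h$ and on that set. The reason is that (8) expresses the vanishing of entire functions of the $d_k$ and $\mathbf s_k$, homogeneous in the $d_k$. On a compact set, the common zeros of a family of entire functions are those of a finite subfamily.

## §4. Recovery from Data near One Point

We now allow $\hat G$ to behave arbitrarily away from one point. Kronecker's theorem is replaced by the following theorem of Ax [1]. If $y_1,\dots,y_p$ are convergent complex power series in several variables, linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_p,e^{y_1},\dots,e^{y_p})\ge p+\operatorname{rank}J,$$

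where $J$ is their Jacobian matrix.

**Lemma 6.** *Let $Y$ be a germ of a real-analytic submanifold of $\mathbb R^n$, or of a complex submanifold of $\mathbb C^n$, of codimension $k$. Let $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_p\in\mathbb R^n$, and suppose that no non-trivial rational combination of the $\boldsymbol\lambda_l\cdot\boldsymbol\omega$ is constant on $Y$. Then the functions $e^{-i\boldsymbol\lambda_l\cdot\boldsymbol\omega}$ on $Y$ have transcendence degree at least $p-k$. It is at least $p-k+1$ if $\boldsymbol\lambda\cdot\boldsymbol\omega$ is constant on $Y$ for some $\boldsymbol\lambda\ne\mathbf 0$ in the real span of the $\boldsymbol\lambda_l$.*

**Proof:** Let $d$ be the dimension of that span, and put $y_l=-i\boldsymbol\lambda_l\cdot\boldsymbol\omega$ on $Y$. Their Jacobian has rank at least $d-k$. Their transcendence degree is at most $d$, and at most $d-1$ in the second case. Now apply Ax's theorem. ■

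Near a regular zero, the real zero set of $h$ is a manifold of codimension two. We call the zero *twisted* if the germ of this manifold lies in no affine hyperplane. Wherever $\hat G\ne0$, this property can be recognized from $\hat f$.

**Theorem 7.** *Let $m\ge5$ and assume (2) and (3).*

*(a) If the shifts do not lie in a two-dimensional plane, then $h$ has twisted zeros.*

*(b) Let $\boldsymbol\omega_0$ be a twisted zero, and let $G,H\in L^1(\mathbb R^n)$ have transforms which are non-zero at $\boldsymbol\omega_0$. If $g$ is an exponential sum of length at most $m$ and $g\hat H=h\hat G$ near $\boldsymbol\omega_0$, then $g$ is equivalent to $h$.*

**Proof:** We use the notation of the proof of Proposition 4, and begin with (b). Near $\boldsymbol\omega_0$ the sum $g$ is $h$ times a continuous function. Therefore (8) holds on the germ $Y$ of the zero set.

Put $z_l=e^{i\theta_l/D}$. The function $\tilde h$, its conjugate, $\tilde g$, and the $2\times2$ minors of $(T^\top\nabla\tilde g,T^\top\nabla\tilde h)$ are Laurent polynomials in $z$. They all vanish on the Zariski closure $X\subset(\mathbb C\setminus\{0\})^p$ of $z(TY)$. This variety is irreducible, and $\dim X\ge p-2$ by Lemma 6.

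At $z_0=z(T\boldsymbol\omega_0)$ the first two polynomials have independent differentials. Their common zero set is thus a complex manifold of dimension $p-2$ near $z_0$, and $X$ must contain a neighbourhood of $z_0$ in this manifold. Hence (10), and with it (6), holds on a neighbourhood of $T\boldsymbol\omega_0$ in $Z^*$. Theorem 3 gives (b).

For (a), take $p=m-1$ and $D=1$. For $\theta\in Z^*$ let $Y_\theta$ be the germ at $\mathbf 0$ of $\{\boldsymbol\omega:\tilde h(\theta+T\boldsymbol\omega)=0\}$. Suppose that $Y_\theta$ lies in a hyperplane. Its normal belongs to the real span of the $\mathbf t_j$, because the zero set is invariant under translations orthogonal to that span. As in the preceding paragraph, the equations given by $\tilde h$ and its conjugate show that the exponentials on $Y_\theta$ have transcendence degree at most $p-2$. By the second part of Lemma 6, $Y_\theta\subset\boldsymbol\lambda^\perp$ for some non-zero *rational* combination $\boldsymbol\lambda$ of the $\mathbf t_j$.

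The kernel of (9) then lies in $\boldsymbol\lambda^\perp$, so (9) has rank one on $\boldsymbol\lambda^\perp$. Since the $\mathbf t_j$ span at least three dimensions, there are $\mathbf v,\mathbf v'\in\boldsymbol\lambda^\perp$, depending only on $\boldsymbol\lambda$, for which $x_{\mathbf v}$ and $x_{\mathbf v'}$ are independent. We have just shown that $\operatorname{Im}(x_{\mathbf v}\bar x_{\mathbf v'})=0$ at $w(\theta)$. By Corollary 2, this confines $\theta$ to a closed nowhere dense set.

There are countably many $\boldsymbol\lambda$, so by Baire's theorem some $Y_\theta$ lies in no hyperplane. This is an open condition on $\theta\in Z^*$: it says that the derivatives, of all positive orders, of a parametrization supplied by the implicit function theorem span $\mathbb R^n$. It therefore holds at a point of $\Gamma\cap Z^*$, which yields a twisted zero. ■

If $G$ has enough moments, finitely many derivatives at one point suffice, also for $n=2$. Call $h$ *irreducible* if it is not a product of two exponential sums of length at least two. Condition (2) implies this when $m\geq3$, because the Fermat polynomials $c_m+\sum_{j<m}c_jz_j^D$ are irreducible. We no longer assume (2).

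We use a special case of Gabrielov's multiplicity bound [9]. If two functions on $\mathbb C^2$ are linear combinations of the same $s$ exponentials of linear forms, then an isolated common zero has multiplicity at most $2^{s(s-1)/2}3^s$.

**Theorem 8.** *Let $m\le M$ and $N=2^{M(2M-1)}9^M$. Assume that $h$ is irreducible, that $(1+\|\mathbf x\|)^NG\in L^1(\mathbb R^n)$, and that $\hat G(\boldsymbol\omega_0)\ne0$ at a regular zero $\boldsymbol\omega_0$ of $h$. An exponential sum $g$ of length at most $M$ satisfies*

$$\partial^{\boldsymbol\alpha}(g-S\hat f)(\boldsymbol\omega_0)=0,\qquad|\boldsymbol\alpha|\le N,\tag{12}$$

*for some polynomial $S$ of degree at most $N$ if and only if $g/h$ is an exponential sum.*

**Proof:** If $g/h$ is an exponential sum, take for $S$ the Taylor polynomial of $(g/h)/\hat G$.

Conversely, assume (12). Replacing $\hat G$ by its Taylor polynomial, we see that $g$ vanishes to order greater than $N$ at $\boldsymbol\omega_0$ on the smooth complex hypersurface germ $Y=\{h=0\}$. Fix $\mathbf v$ with $\nabla h(\boldsymbol\omega_0)\cdot\mathbf v\ne0$. Every complex two-plane through $\boldsymbol\omega_0$ that contains the direction $\mathbf v$ meets $Y$ in a smooth curve. The order of $g$ on this curve is the intersection multiplicity of $g$ and $h$ in the plane. By Gabrielov's bound with $s=2M$, the function $g$ vanishes on the curve. These curves cover $Y$, so $g=0$ on $Y$.

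Let $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_p$ be a basis of the group generated by the $\mathbf t_j$ and $\mathbf s_k$. Then $h$ and $g$ are Laurent polynomials in the $e^{-i\boldsymbol\lambda_l\cdot\boldsymbol\omega}$. No non-zero real linear form is constant on $Y$, since $\nabla h(\boldsymbol\omega_0)$ is not a multiple of a real vector. By Lemma 6, the prime ideal of Laurent polynomials that vanish on $Y$ has height at most one. It contains the irreducible element $h$, and is therefore generated by it. Thus $h$ divides $g$. ■

**Remark:** Theorem 8 gives a finite, though impractical, method. The system (12) is polynomial in the unknowns $d_ke^{-i\mathbf s_k\cdot\boldsymbol\omega_0}$, $\mathbf s_k$ and the coefficients of $S$. Let the *width* of $g$ be the sum of the side lengths of the smallest coordinate box containing its shifts. Width is additive under multiplication, and it vanishes only for sums of length one. Hence the solutions of least width are exactly the sums equivalent to $h$. One of them can be found by quantifier elimination over the reals, and then $\hat G=\hat f/h$ up to equivalence.

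## §5. Recovery with Compact Support

In this last section there are no conditions on the coefficients, the shifts or the lengths. A compact convex set is *strictly convex* if each non-zero linear functional attains its maximum on it at only one point.

**Theorem 9.** *Let $n\ge2$, and let $f$ be of the form (1), where $G$ has compact support with strictly convex hull. If (11) holds for some $m'$ and some compactly supported $H\in L^1(\mathbb R^n)$, then $H$ is a finite linear combination of shifts of $G$. If the convex hull of the support of $H$ is strictly convex too, then (11) is equivalent to (1).*

**Proof:** For $\boldsymbol\gamma\ne\mathbf 0$ let $\mathbf y_{\boldsymbol\gamma}$ be the unique point of $\operatorname{supp}G$ that maximizes $\boldsymbol\gamma\cdot\mathbf y$. We shall use the following observation twice. Suppose that a measure $\sigma$ has locally finite support, and that its atom $\mathbf x_0$ maximizes $\boldsymbol\gamma\cdot\mathbf x$ on this support. Then $\mathbf x_0+\mathbf y_{\boldsymbol\gamma}$ belongs to $\mathbf x+\operatorname{supp}G$ for no other atom $\mathbf x$. By local finiteness only one term of $\sigma*G$ contributes near this point, so

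$$\mathbf x_0+\mathbf y_{\boldsymbol\gamma}\in\operatorname{supp}(\sigma*G).\tag{13}$$

Put $\mu=\sum c_j\delta_{\mathbf t_j}$ and $\nu=\sum d_k\delta_{\mathbf s_k}$, and let $P$ be the convex hull of the $\mathbf s_k$. For a vertex $\mathbf s_k$ of $P$ write $\nu=d_k\delta_{\mathbf s_k}*(\delta_{\mathbf 0}-\rho_k)$. The atoms $\mathbf s_l-\mathbf s_k$, $l\neq k$, of $\rho_k$ lie in an open half-space with the origin on its boundary. Therefore

$$\sigma_k=d_k^{-1}\,\mu*\delta_{-\mathbf s_k}*\sum_{l\ge0}\rho_k^{*l}$$

has locally finite support. It satisfies $\nu*\sigma_k=\mu$, and from $\mu*G=\nu*H$ we obtain $\sigma_k*G=H$.

If $\mathbf s_k$ maximizes $\boldsymbol\gamma\cdot\mathbf x$ on $P$, then the finitely many numbers $\boldsymbol\gamma\cdot(\mathbf s_l-\mathbf s_k)$ are non-positive. Thus $\boldsymbol\gamma\cdot\mathbf x$ takes only finitely many values above any given level on $\operatorname{supp}\sigma_k$.

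Let $[\mathbf s_k,\mathbf s_l]$ be an edge of $P$. Since $n\ge2$, there is a $\boldsymbol\gamma\ne\mathbf 0$ for which both endpoints are maximizers, even if $P$ is a segment. If $\sigma_k-\sigma_l$ were non-zero, one of its atoms would maximize $\boldsymbol\gamma\cdot\mathbf x$. Then (13) would contradict $(\sigma_k-\sigma_l)*G=0$.

The edge graph of $P$ is connected, so all the $\sigma_k$ equal one measure $\sigma$. Every linear functional is maximized at some vertex of $P$, and is therefore bounded above on $\operatorname{supp}\sigma$. Hence this support is finite. As $H=\sigma*G$, the first assertion follows.

Suppose that $\sigma$ has more than one atom. Then some $\boldsymbol\gamma\ne\mathbf 0$ has two maximizers on $\operatorname{supp}\sigma$, and by (13) it has two on $\operatorname{supp}H$. This is impossible if the hull of $\operatorname{supp}H$ is strictly convex. In that case $\sigma$ is a single atom, and the identities $H=\sigma*G$ and $\mu=\nu*\sigma$ give the equivalence. ■
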